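# A SQUARE ROOT LAW FOR FINDING ALL SHORTEST PATH TREES BY THE DUAL SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of dual simplex pivots needed to obtain the shortest path trees of a network from one another. Consider a square grid with $n$ nodes and independent edge lengths, drawn from a continuous distribution with an exponential moment. We prove that, with high probability, a row by row sequence of origins yields all $n$ trees in $n^{3/2}\log^{O(1)}n$ pivots. For lengths that are exponential or uniform on $[0,1]$, every sequence fixed in advance needs $\Omega(n^{3/2})$ pivots in expectation.

The upper bound comes from a deterministic result on planar networks that fill a square. If distances are locally close to a norm, with an error smaller by a power of the scale, then $k$ evenly spread origins need $n\sqrt k$ pivots, up to a factor polylogarithmic in the range of scales. If distances are only within a fixed factor of Euclidean distances, a power of $k$ is still saved over the trivial bound $nk$. Planarity alone saves no power.

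## INTRODUCTION

A traffic assignment procedure needs a shortest path tree from each of many origins, and the trees of nearby origins tend to be alike. Following an observation of Gallo [11], Florian, Nguyen and Pallottino [10] adapted the dual simplex method to turn one tree into the next. They proved that a change of origin takes at most $n-1$ pivots. On road networks they measured about a tenth of that number, and found that it helps to visit the origins in a "good" sequence, chosen in advance so that consecutive origins are close. Their work leaves open whether this saving grows with the size of the network, and at what rate.

Sharp bounds are known when the origins lie on one face of a planar network. Klein [15] showed that $O(n)$ pivots then suffice in total, and Cabello, Chambers and Erickson [3] extended this to surfaces. The origins of a traffic model, however, are scattered over the interior, and these results give no saving when each origin needs its own face. Planar distance oracles [4] handle arbitrary origins in almost linear space, but they answer one pair of nodes at a time and do not bound how much the trees differ.

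The same quantity governs the size of interval routing tables [12] and compressed path databases [19]. Samet, Sankaranarayanan and Alborzi [18] obtained the exponent $3/2$ for a related structure by assuming that the regions served by a common first arc have monotone boundaries. In first-passage percolation such a boundary is called a competition interface. It is monotone by construction in the directed models [9], but in an undirected network it can turn back on itself. The closest estimates that we know for the undirected model concern other objects: the boundary of a ball [5] and the overlap of two shortest paths [7].

Our approach is to prove that these boundaries are short. We consider planar networks drawn in a square of side $L$, which may be arbitrary below a resolution $h$, with $k$ evenly spread origins. The results are the following.

1. If distances are within a factor $U$ of Euclidean distances, a serpentine sequence needs $O(nk^{1-\delta/2})$ pivots, where $\delta=\delta(U)>0$. This covers every square grid with a bounded ratio of arc lengths.
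2. If distances are also locally close to a norm, in the sense of (4) below, the same sequence needs $O(n\sqrt k\,\log^{O(1)}(2L/h))$ pivots. The norm may vary from place to place, and need not be smooth or strictly convex.
3. A grid with independent, identically distributed, continuous lengths having an exponential moment satisfies (4) with high probability, with $h=\log^{O(1)}n$. For exponential or uniform $[0,1]$ lengths, the order $n\sqrt k$ cannot be improved by any sequence fixed in advance.

We first express the number of pivots in terms of certain cuts. We then bound these cuts in the two classes of networks and deduce the deterministic result, Proposition 5. Random lengths are treated next, in Proposition 7. We end with a planar network that has no good sequence, and a comparison with the counts reported in [10].

## THE SHORTEST PATH TREES AND THE NUMBER OF PIVOTS

A *network* is a strongly connected directed graph with $n$ nodes, no loops or parallel arcs, and positive arc lengths. We assume that shortest paths are unique, which can be arranged by a small perturbation. Let $d(x,y)$ be the distance from $x$ to $y$, and let $T_s$ be the arc set of the shortest path tree out of $s$. Put

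$$\Delta(r,s)=|T_s\setminus T_r|.$$

This is half the size of the symmetric difference, so it satisfies the triangle inequality.

The algorithm of [10] passes from $T_r$ to $T_s$ by growing a tree from $s$, starting with the subtree of $T_r$ below $s$. A pivot selects the arc of least reduced cost that leaves the growing tree. It attaches this arc, together with what remains of the old subtree below its head.

**Proposition 1:** The change of origin from $r$ to $s$ takes exactly $\Delta(r,s)$ pivots. No method that exchanges one arc at a time takes fewer.

**Demonstration:** An entering arc is never removed, so it belongs to $T_s$. Whenever the growing tree contains a node, it contains the children of that node in $T_r$. Hence an entering arc is not in $T_r$. Conversely, any method must introduce every arc of $T_s\setminus T_r$. ∎

The same count is given in [3] for a parametric method.

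From now on the underlying simple undirected graph is drawn in the plane without crossings. We identify its nodes with points and its *edges* with curves. There are at most $6n$ arcs.

Fix an arc $e=(u,v)$ and let

$$X=\{s\mid e\in T_s\}.$$

The arc enters the basis exactly when the origin moves into $X$. The *frontier* of $e$ is the set of edges with exactly one end in $X$. Counting in two ways gives

$$2\sum_{\text{edges } rs}\Delta(r,s)=\sum_{\text{arcs } e}|\text{frontier of } e|. \tag{1}$$

Write $f(y)=d(y,v)$, and let $P(y)$ be the shortest path from $y$ to $v$. These paths form a tree directed towards $v$. If $X$ is not empty, then $X$ and its complement are the two parts left when $e$ is removed from this tree. For a frontier edge $g=xy$ define the point set

$$W(g)=g\cup P(x)\cup P(y).$$

Unless $g=uv$, this is a simple cycle through $uv$. The following fact is the topological basis of our bounds.

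**Proposition 2:** Among any three distinct frontier edges there is one, say $g$, such that every connected plane set containing the other two meets $W(g)$.

**Demonstration:** If one of the three is $uv$, take either of the others as $g$. Otherwise, add the three edges to the tree. Together with $uv$ they form a minimal cut of the resulting plane graph, so their duals form a cycle of length four. Let $g$ be opposite to $uv$ on that cycle. The closed curve $W(g)$ crosses the dual cycle at $uv$ and at $g$, and nowhere else. The interiors of the other two edges therefore lie on different sides of $W(g)$. ∎

## NETWORKS WITH BOUNDED DETOURS

Let $|\cdot|$ be the Euclidean norm. Distances between points of the plane are Euclidean unless stated otherwise. Squares are closed and parallel to the axes, and logarithms are to base 2.

Let $U\ge1$ and $0<h\le L$. A network drawn in $Q=[0,L]^2$ is *$(U,h)$-regular* if every point of $Q$ is within $h$ of a node, every edge has diameter at most $h$, and

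$$|x-y|-h\le d(x,y)\le U(|x-y|+h)\quad\text{for all nodes } x,y. \tag{2}$$

For example, the two-way square grid with arbitrary arc lengths in $[1,U]$ is $(2U,1)$-regular. The two directions of an edge may have different lengths.

We keep the arc $e$ fixed. Let $\nu(\rho)$ be the least number of squares of side $\rho$ that cover its frontier edges.

**Proposition 3:** Suppose the network is $(U,h)$-regular, and let $M=\lceil2000U^2\rceil$. If a square $S\subseteq Q$ of side $\ell\ge Mh$ is divided into $M^2$ equal cells, then some cell meets no frontier edge.

**Demonstration:** Put $\rho=\ell/M\ge h$ and $\sigma=\ell/(100U)\ge20U\rho$. For a point $w$ of the plane let

$$\varphi(w)=\min_{y}\,\{f(y)+U|w-y|\},$$

where $y$ ranges over the nodes. This function is $U$-Lipschitz. By (2), $f-Uh\le\varphi\le f$ at the nodes.

Consider the two points of the horizontal midline of $S$ at distance $\ell/4$ from its centre. One of them is at least $\ell/4$ from $v$, and we choose a node $x$ within $h$ of it. The disc of radius $\ell/5$ about $x$ lies in $S$ and excludes $v$. Let $x'$ be the first node of $P(x)$ with $|x'-x|\ge\ell/10$. Then $|x'-x|\le\ell/10+h$ and $f(x)-f(x')\ge\ell/12$.

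Put $t=(f(x)+f(x'))/2$. Within distance $\sigma$ of $x$ we have $\varphi\ge t+\ell/50$, and within distance $\sigma$ of $x'$ we have $\varphi<t$.

We now draw a comb. Its spine is the segment of length $2\sigma$ centred at $x$ and perpendicular to $x'-x$. Three teeth leave the ends and the centre of the spine in the direction $x'-x$. Each stops at its first point with $\varphi=t$. Call these points $p_1,p_2,p_3$. They lie in $S$, and $\varphi\ge t$ on the whole comb. Each $p_i$ is at least $\sigma$ from the other teeth and, by the Lipschitz property, at least $2\sigma$ from the spine.

Suppose that every cell meets the frontier. Then the disc $D_i$ of radius $3\rho$ about $p_i$ contains a frontier edge $g_i$. The discs are disjoint, so these edges are distinct. A point $w\in W(g_i)$ is within $h$ of a node $y\in P(c)$, for some end $c$ of $g_i$. Since $f(y)=f(c)-d(c,y)$, we obtain from (2)

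$$\varphi(w)\le f(c)-d(c,y)+Uh\le t-|w-p_i|+10U\rho. \tag{3}$$

Let $Z_i$ consist of the spine, the two other teeth and the two other discs. It is connected and contains the two other edges. On $Z_i$ we have $\varphi\ge t-3U\rho$, so by (3) a point of $Z_i\cap W(g_i)$ would be within $13U\rho$ of $p_i$. But $Z_i$ is at least $\sigma-3\rho\ge17U\rho$ from $p_i$. Thus $Z_i$ misses $W(g_i)$ for each $i$, contrary to Proposition 2. ∎

The usual count for porous sets (see [16]) now applies. Define $\delta>0$ by $M^{2-\delta}=M^2-1$.

**Corollary 1:** In a $(U,h)$-regular network, $\nu(\rho)\le M^2(L/\rho)^{2-\delta}$ for $h\le\rho\le L$.

**Demonstration:** Let $j$ be the largest integer with $L/M^j\ge\rho$. By $j$ rounds of Proposition 3, the frontier is covered by $(M^2-1)^j\le(L/\rho)^{2-\delta}$ squares of side $L/M^j<M\rho$. ∎

## HOMOGENEOUS NETWORKS

We next lower the exponent $2-\delta$ to 1. Call a norm *admissible* if $|x|\le\|x\|\le U|x|$ for all $x$. The central step says that, where distances agree with such a norm up to an error $\varepsilon$, the frontier seen at resolution $\varepsilon$ is at most a constant times as long as a straight line.

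**Proposition 4:** There are constants $K\ge2$ and $C$, depending only on $U$, with the following property. Let the network be $(U,h)$-regular, let $S$ be a square of side $\ell$, and let $h\le\varepsilon\le\ell$. Suppose that some admissible norm satisfies

$$\big|\,d(x,y)-\|y-x\|\,\big|\le\varepsilon$$

for all nodes $x,y$ within $K\ell$ of the centre of $S$. Then the part of the frontier in $S$ can be covered by $C\ell/\varepsilon$ squares of side $\varepsilon$.

**Demonstration:** We use a small constant $\kappa$ and a large constant $\Lambda$, both depending only on $U$. The constants hidden in $O(\cdot)$ in this proof depend on $U$, but not on $\kappa$ or $\Lambda$. Put $R=\ell/\kappa$ and $K=2/\kappa$. Until the last paragraph, we assume that $v$ is at least $K\ell$ from the centre of $S$.

*Marks and legs.* Choose a maximal family of frontier edges meeting $S$ whose ends in $X$ are pairwise at least $\Lambda\varepsilon$ apart. Call these ends *marks*, and write $g_p$ for the edge of the mark $p$. Every frontier edge meeting $S$ lies within $(\Lambda+1)\varepsilon$ of a mark, so it suffices to show that there are $O(\kappa^{-2}\ell/\varepsilon)$ marks. The marks lie within $2\ell$ of the centre of $S$. We may suppose that there are at least two, so that $\ell\ge\Lambda\varepsilon/4$.

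The set $W(g_p)$ is the union of two *legs*. Leg 1 is $P(p)$. Leg 2 is $g_p$ followed by the path from its other end to $v$. Let $z_{p,j}$ be the first node of leg $j$ at distance at least $R$ from $p$. All nodes of the leg up to this one lie within $K\ell$ of the centre of $S$. Define

$$\psi_{p,j}(w)=f(z_{p,j})+\|z_{p,j}-w\|.$$

This function is 1-Lipschitz for $\|\cdot\|$. We record three of its properties.

**(a)** For every mark $q$, $\;\psi_{p,j}(q)\ge f(q)-\varepsilon$.

This follows from $f(q)\le d(q,z_{p,j})+f(z_{p,j})$.

**(b)** If $w$ lies on leg $j$ of $p$ and $|w-p|\le50U\ell$, then

$$\psi_{p,j}(w)+\|w-p\|\le f(p)+O(\varepsilon).$$

To see this, write $z=z_{p,j}$, let $P(c)$ be the shortest path in the leg, and let $y$ be a node of $P(c)$ within $h$ of $w$. By (2), $d(c,y)=O(\ell)$ and $d(c,z)\ge R-2h$. For small $\kappa$, therefore, $y$ comes before $z$, and

$$f(c)=d(c,y)+d(y,z)+f(z)\ge\|y-c\|+\psi_{p,j}(y)-2\varepsilon.$$

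Replacing $c$ by $p$ and $y$ by $w$ changes each term by $O(h)$. This proves (b). In particular, $\psi_{p,j}(p)=f(p)+O(\varepsilon)$.

Divide the marks into $O(\kappa^{-2})$ classes according to the two directions $(z_{p,j}-p)/\|z_{p,j}-p\|$, so that within a class these directions are within $\kappa$ of two fixed vectors $\theta_1,\theta_2$ of norm 1. From here on we consider one class.

**(c)** If $p$ is in the class, $|w-p|\le50U\ell$ and $t\ge0$, then

$$\psi_{p,j}(w-t\theta_j)\ge\psi_{p,j}(w)+t-O(\kappa t).$$

Indeed, $\theta=(z_{p,j}-w)/\|z_{p,j}-w\|$ differs from $\theta_j$ by $O(\kappa)$, and $\psi_{p,j}(w-t\theta)=\psi_{p,j}(w)+t$.

*Clear points.* For a mark $p$ put

$$\chi_p(w)=\min_j\psi_{p,j}(w)+\|w-p\|-f(p).$$

By (b), there is $C_1=O(1)$ such that $\chi_p\le C_1\varepsilon$ at all points of $W(g_p)$ within $50U\ell$ of $p$. Say that $w$ is *clear of $p$* if $|w-p|\le48U\ell$ and $\chi_p(w)>(C_1+4U)\varepsilon$. Since $\chi_p$ is $2U$-Lipschitz, the closed disc of radius $2\varepsilon$ about such a point misses $W(g_p)$. Each edge $g_q$ lies within $\varepsilon$ of its mark $q$. Proposition 2 therefore gives:

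**(d)** Any three marks can be named $p,q,q'$ so that no curve of points clear of $p$ passes within $\varepsilon$ of both $q$ and $q'$.

We now show, in three cases, that the class has $O(\ell/\varepsilon)$ marks.

*Case 1: $\|\theta_1-\theta_2\|\le1/4$.* The values of $f$ at the marks lie in an interval of length $5U\ell$. It suffices to show that no interval of length $\varepsilon$ contains the values at three marks of the class.

Suppose that one does, and name the marks as in (d). Let $w=q-t\theta_1$, with $0\le t\le10U\ell$. By (c) and (a), for both $j$,

$$\psi_{p,j}(w)\ge\psi_{p,j}(q)+t/2\ge f(p)-2\varepsilon+t/2.$$

Also $t+\|w-p\|\ge\|q-p\|\ge\Lambda\varepsilon$. Hence $\chi_p(w)\ge(\Lambda/2-2)\varepsilon$. The same holds on the corresponding segment from $q'$.

Join the far ends of the two segments by a third. Its length in the norm is at most $4U\ell$, so along it

$$\chi_p\ge5U\ell-4U\ell-2\varepsilon\ge(\Lambda/4-2)\varepsilon.$$

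For large $\Lambda$ all three segments are clear of $p$, contrary to (d).

*Case 2: $\|\theta_1+\theta_2\|\le1/4$.* Here we adapt the classical argument about points with two nearest neighbours in a closed set [8]. Cover the marks by $O(\ell/\varepsilon)$ strips of width $\varepsilon$ parallel to $\theta_1$.

Suppose that a strip contains two marks of the class. Name them so that $q$ is within $\varepsilon$ of $p-\lambda\theta_1$, with $\lambda\ge0$. Then $\lambda\ge(\Lambda-1)\varepsilon$. Applying (a)–(c) to $\psi_{q,1}$ gives

$$f(q)\ge\psi_{q,1}(p-\lambda\theta_1)-O(\varepsilon)\ge f(p)+\lambda/2-O(\varepsilon).$$

On the other hand, $\|p-(q-\lambda\theta_2)\|\le\lambda/4+U\varepsilon$. Applying (a)–(c) to $\psi_{p,2}$ gives

$$f(p)\ge\psi_{p,2}(q-\lambda\theta_2)-\lambda/4-O(\varepsilon)\ge f(q)+\lambda/2-O(\varepsilon).$$

Adding the two inequalities yields $\lambda=O(\varepsilon)$, which is false for large $\Lambda$.

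*Case 3: both $\|\theta_1-\theta_2\|$ and $\|\theta_1+\theta_2\|$ exceed $1/4$.* For $|\alpha|\le1$, the norm of $\theta_1+\alpha\theta_2$ is at least $1-|\alpha|$ and at least $1/4-(1-|\alpha|)$. It is therefore at least $1/8$. The same holds with the indices exchanged.

Cover the marks by $O(\ell/\varepsilon)$ strips of width $\varepsilon$ parallel to $\theta_1-\theta_2$. Suppose that a strip contains three marks of the class, named as in (d). After exchanging the indices if necessary, $q$ is within $\varepsilon$ of a point

$$\hat q=p+\lambda(\theta_2-\theta_1),\qquad(\Lambda-1)\varepsilon/2\le\lambda\le20U\ell.$$

By (a)–(c),

$$f(q)\ge\psi_{q,1}(\hat q)-O(\varepsilon)\ge\psi_{q,1}(p-\lambda\theta_1)-\lambda-O(\varepsilon)\ge f(p)-O(\kappa\lambda+\varepsilon).$$

Consider the segment of points

$$w=\hat q-t\theta_2=p-\lambda\theta_1+(\lambda-t)\theta_2,\qquad0\le t\le2\lambda.$$

Along it we have $\|w-p\|\ge\lambda/8$, and

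$$\psi_{p,1}(w)\ge\psi_{p,1}(p-\lambda\theta_1)-\lambda\ge f(p)-O(\kappa\lambda+\varepsilon),$$

$$\psi_{p,2}(w)\ge\psi_{p,2}(\hat q)\ge f(q)-O(\varepsilon)\ge f(p)-O(\kappa\lambda+\varepsilon).$$

Thus $\chi_p(w)\ge\lambda/8-O(\kappa\lambda+\varepsilon)$. For small $\kappa$ and large $\Lambda$, the segment is clear of $p$. It ends at $p-\lambda(\theta_1+\theta_2)$, an expression that is symmetric in the indices. In the same way, a clear segment leads from within $\varepsilon$ of $q'$ to a point $p-\lambda'(\theta_1+\theta_2)$, with $\lambda'$ in the same range as $\lambda$.

It remains to join these two ends. Let $w=p-t(\theta_1+\theta_2)$, with $t$ between $\lambda$ and $\lambda'$. Then $\|w-p\|\ge t/4$, and for both $j$,

$$\psi_{p,j}(w)\ge\psi_{p,j}(p-t\theta_j)-t\ge f(p)-O(\kappa t+\varepsilon).$$

These points are also clear of $p$, contrary to (d). This completes the proof when $v$ is far from $S$.

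*General position of $v$.* Starting from $S$, cut a square of side $\ell'$ into four whenever $\ell'\ge2\varepsilon$ and its centre is less than $K\ell'$ from $v$. Each generation has $O(K^2)$ squares. Since $K\ge2$, each square inherits the hypothesis on the norm. A final square has side $\ell'\ge\varepsilon$, and either it is far from $v$ or $\ell'<2\varepsilon$. In both cases, a constant times $\ell'/\varepsilon$ squares of side $\varepsilon$ cover the frontier in it. The sum over the generations is a geometric series. ∎

Let $0<\beta\le1$ and put $\omega(\rho)=\max\{h/\rho,\ \rho/L\}$. A $(U,h)$-regular network is *$\beta$-homogeneous* if, for every disc of radius $\rho\in[h,L]$, there is an admissible norm with

$$\big|\,d(x,y)-\|y-x\|\,\big|\le U\rho\,\omega(\rho)^\beta\quad\text{for all nodes } x,y \text{ in the disc.} \tag{4}$$

The term $h/\rho$ allows disorder at street level. The term $\rho/L$ allows speeds and preferred directions to vary gradually across the region.

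**Corollary 2:** In a $\beta$-homogeneous network,

$$\nu(\rho)\le C\,(L/\rho)\log^C(2L/h)\qquad(h\le\rho\le L),$$

where $C$ depends only on $U$ and $\beta$.

**Demonstration:** Put $A=(UK^2)^{2/\beta}$. We may assume $L/h\ge A^2$ and $\rho\le L/A$, since otherwise it suffices to cover all of $Q$.

For $Ah\le\ell\le L/A$, the error (4) on a disc of radius $K\ell$ is at most

$$UK^2\ell\,\omega(\ell)^\beta\le\ell\,\omega(\ell)^{\beta/2}=:\ell^-,$$

and $h\le\ell^-\le\ell/4$. Applying Proposition 4 to each square of a cover gives

$$\varepsilon\,\nu(\varepsilon)\le C\,\ell\,\nu(\ell)\qquad(\ell^-\le\varepsilon\le\ell). \tag{5}$$

Let $\ell_0=L/A$, and let $\ell_{i+1}=\ell_i^-$ as long as $\ell_i\ge Ah$. While $\ell_i\ge\sqrt{hL}$, each step multiplies $\log(L/\ell_i)$ by $1+\beta/2$. Afterwards, each step multiplies $\log(\ell_i/h)$ by $1-\beta/2$. There are thus $O(\log\log(L/h))$ steps.

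We have $\ell_0\nu(\ell_0)=O(L)$, and by (5) each step costs a constant factor. This proves the bound for $\rho$ down to the last $\ell_i$. That value is below $Ah$, so the remaining values of $\rho$ cost one more constant factor. ∎

## A GOOD SEQUENCE OF ORIGINS

Divide $Q$ into $J\times J$ equal cells, and assign each origin to a cell that contains it. A *serpentine sequence* visits the cells row by row, reversing direction at the end of each row. It takes the origins of a cell in any order. It can be chosen without knowing the arc lengths.

Put $F(t)=t^{2-\delta}$ for a $(U,h)$-regular network. For a $\beta$-homogeneous network we may instead put $F(t)=t\log^C(2L/h)$. The constants in this section depend only on $U$ and, in the second case, on $\beta$.

**Proposition 5:** Let the network be $(U,h)$-regular or $\beta$-homogeneous, with the corresponding $F$.

(i) Suppose that $J\le L/h$ and that each cell has at most $m$ origins, where $m\ge1$. Along a serpentine sequence, each arc enters the basis $O(mF(J))$ times. The total number of pivots is $O(nmF(J))$.

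(ii) Suppose that every square of side $h$ contains at most $m$ nodes. Then every frontier has $O(mF(L/h))$ edges, and

$$\sum_{\text{edges } rs}\Delta(r,s)=O\big(nmF(L/h)\big).$$

**Demonstration:** (i) Let $\rho=L/J$. For each cell, insert at its place in the sequence a node within $h$ of its centre, allowing repetitions. This cannot reduce the number of passages into $X$. Consecutive terms are now at most $5\rho$ apart.

When a step passes into $X$, the shortest path between its two terms contains a frontier edge. By (2), the ends of that edge are within $7U\rho$ of the first term. Take a cover of the frontier by $\nu(\rho)$ squares, and charge the step to a square containing such an end. Only $O(1)$ cells, each with at most $m+1$ terms, can charge a given square. Hence there are $O(m\nu(\rho))$ passages into $X$. Apply Corollary 1 or 2, and sum over the arcs.

(ii) The edges that meet a square of side $h$ have their ends among at most $9m$ nodes. By planarity there are at most $27m$ of them. A frontier therefore has at most $27m\,\nu(h)$ edges. Apply Corollary 1 or 2, and then (1). ∎

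We call $k$ origins *evenly spread* if they occupy all $J^2$ cells, with a bounded number in each. For $J\le L/h$, part (i) gives $O(nk^{1-\delta/2})$ pivots in a regular network and $O(n\sqrt k\log^C(2L/h))$ in a homogeneous one.

The implementation in [10] may spend much more than constant time on a pivot, but a faster one is available. Cabello, Chambers and Erickson [3, Sections 3 and 6] move the root of a planar shortest path tree across an edge $rs$ in amortized time $O((1+\Delta(r,s))\log^2n)$, after $O(n\log^2n)$ preprocessing. One logarithm is saved when the lengths are generic.

**Corollary 3:** Under the hypotheses of Proposition 5(ii), all $n$ trees can be listed, each by its difference from the preceding one, in time $O(nmF(L/h)\log^2n)$. For a square grid with arc lengths in $[1,U]$, the time is $O(n^{2-c})$ for some $c=c(U)>0$.

**Demonstration:** Move the root around any spanning tree. Each edge is crossed at most twice, so Proposition 5(ii) bounds the number of pivots. ∎

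Our hypotheses are preserved when all arcs are reversed. Thus Proposition 5(i) also bounds routing tables: if destinations are numbered in serpentine order, those reached through a given first arc form $O(mF(J))$ intervals.

## RANDOM ARC LENGTHS

We now take the grid on $\{0,\dots,L\}^2$, with $n=(L+1)^2$ nodes. Each edge has the same length in both directions. The lengths are independent copies of a positive random variable $\xi$, which has no atoms and satisfies $\mathbb E e^{\alpha\xi}<\infty$ for some $\alpha>0$. Shortest paths are almost surely unique. In this section constants depend only on the law of $\xi$, and $L$ is sufficiently large.

Extend the lengths independently to $\mathbb Z^2$, and let $\tau$ be the distance there. We use three published results. There is a norm $\mu$, invariant under the symmetries of the lattice, with $\mu(x)=\lim_j\mathbb E\tau(0,jx)/j$ for $x\in\mathbb Z^2$ (see [14]). For $x\ne0$ and $t\ge0$,

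$$0\le\mathbb E\tau(0,x)-\mu(x)\le C|x|^{1/2}\log(2|x|), \tag{6}$$

$$\Pr\big(|\tau(0,x)-\mathbb E\tau(0,x)|\ge t|x|^{1/2}\big)\le Ce^{-ct}. \tag{7}$$

Inequality (6) is due to Alexander [2], and (7) is a weak form of the theorem of Damron, Hanson and Sosoe [6]. By a change of the unit of length, which does not affect the trees, we may assume $2|x|\le\mu(x)\le U_0|x|$.

**Proposition 6:** With probability at least $1-n^{-4}$, the random grid is $(U_0+1,h)$-regular and $\tfrac13$-homogeneous, with $h=O(\log^9n)$.

**Demonstration:** Let $b=C\log n$, with $C$ large. Let $\mathcal E$ be the event that every edge of the grid has length at most $b$ and that

$$|\tau(x,y)-\mu(y-x)|\le b|x-y|^{1/2}$$

for all nodes $x,y$ of the grid. By (6), (7) and a union bound, $\Pr(\mathcal E)\ge1-n^{-4}$. Assume $\mathcal E$. Since $d\ge\tau$, what remains is to bound $d$ from above, taking account of the boundary.

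Let $D=|x-y|\ge1$ and $\ell=\max\{b^2,D^{2/3}\}$. If $|x'-y'|\le\ell$, then $\tau(x',y')\le(U_0+1)\ell$. Any grid node $z$ with $|z-x'|>(U_0+1)\ell$ has

$$\tau(x',z)\ge|z-x'|>\tau(x',y').$$

Hence $d(x',y')=\tau(x',y')$ if $x'$ is more than $(U_0+1)\ell$ from the boundary of $Q$.

Move $x$ and $y$ by $O(\ell)$ edges each, to nodes at least $(U_0+2)\ell$ from the boundary. This is possible because $\ell=o(L)$, and it costs $O(b\ell)$. Cut the segment between the new nodes into $O(1+D/\ell)$ pieces of length at most $\ell/2$, and round their ends to lattice points. Each piece contributes an error $O(b\ell^{1/2})$. Therefore

$$d(x,y)\le\mu(y-x)+O(b\ell+bD\ell^{-1/2})\le\mu(y-x)+O(b^3D^{2/3}).$$

With $h$ a suitable constant multiple of $b^9$, we have shown

$$|d(x,y)-\mu(y-x)|\le h^{1/3}|x-y|^{2/3}. \tag{8}$$

The right side is at most $|x-y|+h$, which gives (2). In a disc of radius $\rho$ it is at most $2\rho(h/\rho)^{1/3}$, which gives (4). ∎

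For two of our conclusions we need $\xi$ to have a density $\gamma$. We say that its *hazard rate is bounded below* if $\gamma(t)\ge c\Pr(\xi>t)$ for almost all $t>0$. It is *bounded above* if $\gamma(t)\le C\Pr(\xi>t)$ for almost all $t>0$. The exponential law has both properties, and the uniform law on $[0,1]$ has the first.

**Proposition 7:** The following statements hold for the random grid.

(i) With probability at least $1-n^{-4}$, every frontier has at most $\sqrt n\log^Cn$ edges. On the same event, the sequence that visits all nodes row by row, in alternating directions, takes at most $n^{3/2}\log^Cn$ pivots. It can be executed in time $n^{3/2}\log^Cn$.

(ii) Suppose the hazard rate is bounded below. There are constants $J_0$ and $c>0$ such that, for $J_0\le J\le L$, every sequence fixed in advance that has an origin in each of the $J\times J$ cells takes at least $cnJ$ pivots in expectation. In particular, such a sequence through all nodes takes $\Omega(n^{3/2})$ pivots in expectation.

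(iii) Suppose the hazard rate is bounded above. Then, for every pair of nodes,

$$\mathbb E\Delta(r,s)\le|r-s|\sqrt n\log^Cn.$$

Any $k$ origins, evenly spread or not, can be ordered in advance so as to take at most $n\sqrt k\log^Cn$ pivots in expectation.

**Demonstration:** (i) Apply Propositions 6 and 5(ii), with $m=(h+1)^2$. The sequence follows a path of the grid and uses no edge twice. The time bound follows as in Corollary 3.

For the other two parts we compare $\Delta(r,s)$ with the variation of the function

$$B(y)=d(r,y)-d(s,y),\qquad\text{namely}\qquad V(r,s)=\sum_{\text{edges } xy}|B(y)-B(x)|.$$

Fix an edge $xy$ of length $\xi$, and condition on all other lengths. Let $d'$ be the distance in the grid without this edge, and put $\alpha_r=d'(r,y)-d'(r,x)$. Almost surely, $(x,y)\in T_r$ exactly when $\xi<\alpha_r$, and $(y,x)\in T_r$ exactly when $\xi<-\alpha_r$. Moreover, $d(r,y)-d(r,x)$ is the point of $[-\xi,\xi]$ nearest to $\alpha_r$. The same holds for $s$.

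Let $I$ be the interval between $\alpha_r$ and $\alpha_s$. The expected number of the two arcs of $xy$ that lie in exactly one of $T_r,T_s$ is

$$\int_I\gamma(|t|)\,dt.$$

The quantity $|B(y)-B(x)|$ is the length of $I\cap[-\xi,\xi]$, so its expectation is

$$\int_I\Pr(\xi>|t|)\,dt.$$

Summing over the edges, we obtain

$$\mathbb E\Delta(r,s)\ge c\,\mathbb EV(r,s)\ \text{ in case (ii)},\qquad\mathbb E\Delta(r,s)\le C\,\mathbb EV(r,s)\ \text{ in case (iii)}. \tag{9}$$

Both $d$ and $V$ are at most twice the sum of all edge lengths, and this sum has second moment $O(n^2)$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $o(1)$ to their expectations.

(ii) Define

$$\Phi_1(s)=\frac1{L+1}\sum_{j=0}^L\mathbb E\big[d(s,(0,j))-d(s,(L,j))\big].$$

Define $\Phi_2$ in the same way with the two coordinates exchanged, and let $\Phi=(\Phi_1,\Phi_2)$. Summing the variation of $B$ along rows and along columns gives $\mathbb EV(r,s)\ge(L+1)|\Phi(r)-\Phi(s)|$. By (9),

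$$\mathbb E\Delta(r,s)\ge cL\,|\Phi(r)-\Phi(s)|. \tag{10}$$

Each coordinate of $\Phi$ changes by at most $2\mathbb E\xi$ along an edge. Linear interpolation on a triangulation of the grid therefore extends $\Phi$ to an $O(1)$-Lipschitz map on $Q$.

Let $\mu_0=\mu(1,0)$. By symmetry and convexity, $\mu(L,t)\ge\mu_0L$ for every $t$. The average of $\mu(0,j-i)$ over $j$ is at most $\mu_0L/2$. By (8), $\mathbb Ed(x,y)=\mu(y-x)+o(L)$, uniformly in $x,y$. Hence $\Phi_1\le-\mu_0L/3$ on the left side of $Q$ and $\Phi_1\ge\mu_0L/3$ on the right side. The same holds for $\Phi_2$ on the bottom and top sides. By the Poincaré–Miranda theorem [17], these inequalities imply that $\Phi(Q)$ contains $[-\mu_0L/3,\mu_0L/3]^2$.

Every point of this last square is thus within $C_2L/J$ of the image of an origin, for some constant $C_2$. Take a lattice of spacing $3C_2L/J$ in the square. For $J\ge J_0$ it yields $\Omega(J^2)$ origins, and at least two, whose images are pairwise at least $C_2L/J$ apart. The image under $\Phi$ of any sequence through these origins has length $\Omega(JL)$. By (10), the expected number of pivots is $\Omega(JL^2)$.

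(iii) Let $r,s$ be adjacent, and assume $\mathcal E$, so that $|B|\le b$. Take $t\in(-b,b)$ different from all values of $B$. Add a node $v$ at the centre of a grid square bordering $rs$. Join it to $r$ and $s$ by two-way edges of lengths $2b-t/2$ and $2b+t/2$, respectively.

No old distance changes, and shortest paths remain unique. Also $|d(y,v)-d(y,r)|\le3b$ for every old node $y$. So (8) holds in the enlarged network after $h$ is multiplied by a constant.

An old node $y$ uses the arc $(r,v)$ exactly when $B(y)<t$. By Proposition 5(ii), at most $\sqrt n\log^Cn$ grid edges leave the set $\{B<t\}$. Integrating over $t$ gives $V(r,s)\le2b\sqrt n\log^Cn$ on $\mathcal E$. With (9), this proves the claim for adjacent nodes, and the triangle inequality extends it to all pairs.

Finally, a serpentine sequence with $J=\lceil\sqrt k\,\rceil$ through any $k$ nodes has Euclidean length $O(L\sqrt k)$. ∎

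## A PLANAR NETWORK WITH NO GOOD SEQUENCE

Some assumption beyond planarity is necessary. The example below uses grids with rows of different speeds, a device taken from [13] and [1].

**Proposition 8:** There are arbitrarily large planar networks with $\Omega(n/\log n)$ origins, any two of which satisfy $\Delta(r,s)\ge n/16$. Every sequence through these origins takes $\Omega(n^2/\log n)$ pivots.

**Demonstration:** By the greedy construction of error-correcting codes, there are words $a_1,\dots,a_k\in\{0,1\}^H$, with $H=O(\log k)$, any two of which differ in at least $H/4$ places. Extend them by $a_i(0)=0$ and $a_i(-j)=1-a_i(j)$ for $1\le j\le H$.

Take nodes $(i,j)$ with $1\le i\le k$ and $|j|\le H$. The origins are $s_i=(i,0)$. Vertical grid arcs point away from row 0, and the arc from $(i,j)$ to $(i,j')$ has length $2+a_i(j')-a_i(j)$. In each row $j\ne0$, horizontal arcs point to the right and have length $3H(H+1-|j|)$.

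For $j\ne0$, the shortest path from $s_i$ to $(k,j)$ takes all its vertical arcs first. Any other path loses at least $3H$ on horizontal arcs and gains at most $2H$ on vertical ones. Hence, for $j\ge1$,

$$d(s_i,(k,j))-d(s_i,(k,-j))=2a_i(j)-1.$$

For each $j\ge1$, add $k$ new nodes, each entered by unit arcs from $(k,j)$ and $(k,-j)$. Place them on the horizontal axis to the right of the grid, in order of increasing $j$. The straight-line drawing has no crossings. Add reverse arcs of very large length, and perturb the lengths to remove ties.

We have $n=k(3H+1)\le4kH$. In $T_{s_i}$, the bit $a_i(j)$ decides which of the two arcs enters each new node of group $j$. Two such trees therefore differ in at least $kH/4\ge n/16$ arcs. The last assertion follows from the triangle inequality. ∎

## COMPARISON WITH COMPUTATIONAL RESULTS

A total of $n\sqrt k$ pivots corresponds to $n/\sqrt k$ pivots per tree. Table 1 sets this number beside the averages reported in [10]. For Winnipeg we quote the "good" sequence.

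| | $n$ | $k$ | $n/\sqrt k$ | pivots, lengths | pivots, travel times |
|---|---|---|---|---|---|
| Vancouver | 803 | 150 | 66 | 75 | 78 |
| Winnipeg | 1040 | 147 | 86 | 73 | 85 |

Table 1

The agreement is only an illustration. Our results do not determine the constant factor, and we have not checked our hypotheses on these two networks.

## CONCLUSION

In planar networks with bounded detours, the saving obtained by reusing shortest path trees grows as a power of the number of evenly spread origins. In homogeneous networks it is at least the square root of that number, up to logarithmic factors. The grid with exponential lengths shows that this rate is exact for sequences chosen in advance.

Three questions remain. The exponent $\delta(U)$ obtained here is very small, and its true value is unknown. The logarithmic factors may be unnecessary. Finally, our lower bound for the random grid does not cover sequences chosen after the lengths have been seen.
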